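\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE \bf Distributed Density Filtering with One Scalar Channel:\\ A Sharp Noise Threshold in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks how few signals a swarm must average to learn its own probability density.
The distributed density filter of Zheng and Lin runs consensus on a function-valued signal.
We replace this signal by $m$ scalars, each a bounded, time-invariant function of the agent's state, and model the consensus error as white noise of amplitude $N^{-\alpha}$.
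The $N$ agents diffuse independently on a flat $n$-dimensional torus, with constant isotropic noise and a known smooth drift.
For $n\le3$, one scalar and a quadratic filter give the error $O(N^{-1/2})+N^{1/2-\alpha+o(1)}$, even if the drift is time-varying.
The filter reads the density from the fluctuations of the average.
Conversely, for time-invariant gradient drifts, $n\ge2$ and fixed $m$, no filter reaches the centralized rate $N^{-1/2+o(1)}$ when $\alpha<1$, and no affine filter reaches it at any noise level.
For these drifts, the threshold in two and three dimensions is therefore $\alpha=1$.
The error exponents match for every $\alpha$ when $n=3$, and when $n=2$ and the drift is zero.
\end{abstract}

\section{Introduction}
Feedback laws for large swarms often depend on the swarm's density, which no single agent can measure.
Zheng and Lin \cite{ZL} proposed to estimate it by decentralizing the density filter of \cite{ZHL1}.
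Each agent feeds a kernel centered at its position into dynamic average consensus and passes the output to an infinite-dimensional Kalman filter.
Their analysis, extended in \cite{ZHL2}, bounds the effect of the consensus error on the estimate.
The consensus is run at every point of the domain, which amounts to $900$ scalar channels in the simulation of \cite{ZL}.
This raises the question of how many channels are needed, and how accurate they must be.

A common way to save channels is to average only a few moments of the swarm \cite{FYL,CG}.
Since the dynamics are known, one may hope to recover the rest of the density by watching these averages evolve.
At the mean-field level this is observation of a parabolic equation through finitely many outputs.
It works for the heat equation on an interval \cite{FR}, but in higher dimensions it meets the M\"untz obstruction: the reciprocals of the eigenvalues are not summable \cite{PTZ}.

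A finite swarm also produces fluctuations, and fluctuations are known to carry information.
Correlation spectroscopy infers concentrations and kinetics from them \cite{MEW}.
Noncoherent over-the-air computation recovers a sum from the energy of randomly phased transmissions \cite{GS}.
Quadratic variation is used in filtering \cite{CKX}, in inference from aggregate data \cite{KTCM}, and in volatility estimation under noise \cite{Rei}.
The filter below borrows the idea of energy detection from this literature.

To our knowledge, none of these works determines whether a fixed number of averages can match a centralized density estimator, and \cite{ZL,ZHL2} contain no lower bound.
We answer this question for diffusions on a torus, with time-invariant features and a white consensus error of amplitude $N^{-\alpha}$.
There are three contributions.
(i) In dimension $n\le3$, a single scalar channel attains the centralized rate $N^{-1/2}$ if $\alpha>1$, and $N^{-1/2+o(1)}$ if $\alpha=1$. The smooth drift may be nonlinear and time-varying.
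(ii) For time-invariant gradient drifts and $n\ge2$, no fixed number of channels attains $N^{-1/2+o(1)}$ if $\alpha<1$, whatever the features and the filter.
(iii) For the same systems, affine filters fail even when the consensus is exact.
In comparison, $\alpha=1/2$ suffices for $N^{-1/2+o(1)}$ with polylogarithmically many channels.
Passing to a fixed number of channels thus squares the required precision.

Section \ref{sec:pre} collects standard facts, and Section \ref{sec:prob} states the problem.
Section \ref{sec:red} reduces it to estimating a short list of averages.
Section \ref{sec:main} presents the filter and the lower bounds.
Section \ref{sec:con} lists what remains open, and the Appendix proves an auxiliary estimate.

\section{Preliminaries}\label{sec:pre}
Fix $T>0$ and $\Omega=(\R/2\pi\mathbb Z)^n$.
Positive constants $c,C$ may change between lines and never depend on $N$ or on the initial density.
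We write $x\lessapprox y$ for $x\le N^{o(1)}y$, with the same uniformity.

\subsection{Transition densities}
Let $v$ be smooth on $\Omega\times[0,T]$ and
\begin{equation}\label{eq:sde}
dX_t=v(X_t,t)\,dt+\sqrt2\,dB_t .
\end{equation}
Denote the transition density by $\rho(t,x;u,y)$, and put $P_{t,u}\phi(x)=\E[\phi(X_u)\mid X_t=x]$.
The classical bounds \cite{Fri} give $\rho\le C(u-t)^{-n/2}$ and $\int|\partial_y^\nu\rho|\,dy\le C_\nu(u-t)^{-|\nu|/2}$.
Each derivative of $\rho$ is bounded on $\{u-t\ge T/3\}$.

Let $\phi=G(x)\cos(\ell x_1)$ with an integer $\ell\ge1$.
Integrating by parts $2r$ times yields
\begin{equation}\label{eq:decay}
\|P_{t,u}\phi\|_\infty\le C_r\|G\|_{C^{2r}}\min\{1,(\ell^2(u-t))^{-r}\}.
\end{equation}
Take $r=2$ and apply Schur's test to the kernel $\E[\phi(X_t)\phi(X_u)]$. For $\psi\in L^2(0,T)$ this gives
\begin{equation}\label{eq:osc}
\E\Big(\int\psi(t)\phi(X_t)\,dt\Big)^2\le C\|G\|_{C^4}^2\,\ell^{-2}\|\psi\|_2^2 .
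\end{equation}

\subsection{Gaussian smoothing}
Let $\mathcal H=L^2([0,T];\R^m)$, let $W$ be an $m$-dimensional Wiener process, and let $\Phi$ be a measurable path functional with $|\Phi|\le1$.
Then $F(h)=\E\,\Phi(W+\int_0^\cdot h)$ is smooth on $\mathcal H$, and
\begin{equation}\label{eq:smooth}
\|D^jF(h)\|_{\mathcal H^{\otimes j}}\le\sqrt{j!},\qquad j\ge0,
\end{equation}
in the Hilbert--Schmidt norm.
Indeed, by the Cameron--Martin formula, $D^jF(h)/j!$ is the $j$-th Wiener chaos kernel of $\Phi(W+\int_0^\cdot h)$ \cite{Nua}.
Hence $\sum_j\|D^jF(h)\|^2/j!\le1$.

\subsection{Real exponentials}
For distinct $\mu_1,\dots,\mu_K>0$, M\"untz's distance formula \cite{BE} provides $b_j\in L^2(0,\infty)$ with $\int_0^\infty b_j(s)e^{-\mu_ls}ds=\mathbf 1_{j=l}$ and
\begin{equation}\label{eq:muntz}
\|b_j\|_2=\sqrt{2\mu_j}\prod_{l\ne j}\frac{\mu_j+\mu_l}{|\mu_j-\mu_l|}.
\end{equation}

\section{Problem formulation}\label{sec:prob}
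The agents $X^1,\dots,X^N$ are independent solutions of \eqref{eq:sde} with a common unknown initial density $p_0$.
The drift is known.
Their density solves the Fokker--Planck equation
\[
\partial_tp=\mathcal A(t)p:=\Delta p-\nabla\cdot(vp).
\]
A \emph{feature} is a measurable map $g:\Omega\to\R^m$ with $|g|\le1$ in the Euclidean norm.
Agent $i$ feeds $g(X^i_t)$ into the consensus layer, and a given agent receives
\begin{equation}\label{eq:obs}
dY_t=\frac1N\sum_{i=1}^Ng(X_t^i)\,dt+\delta\,dW_t,\qquad\delta=N^{-\alpha}.
\end{equation}
Here $\alpha\ge0$ is fixed and $W$ is independent of the agents.

\begin{problem}[Density estimation from $m$ channels]
Determine
\[
R_N=\inf_{g,\hat p}\ \sup_{p_0}\big(\E\|\hat p-p(T)\|_{L^2(\Omega)}^2\big)^{1/2},
\]
where $\hat p$ is any estimator based on $(Y_t)_{t\le T}$.
Both $g$ and $\hat p$ may depend on $N,\alpha,T$ and $v$.
\end{problem}

A filter is \emph{affine} if $\hat p=\hat p_0+\int_0^T\mathcal G(t)\,dY_t$ with deterministic $\hat p_0$ and deterministic square-integrable $\mathcal G$.
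Kalman filters with data-independent gains have this form.

\begin{remark}
As in \cite{ZL}, the signal of an agent is a fixed function of its current state.
The network enters only through the error in \eqref{eq:obs}, which we take to be white.
Our lower bounds also cover any further processing of $Y$, such as low-pass filtering.
Our upper bound needs a consensus layer that passes temporal frequencies up to $N^{2\alpha-1+o(1)}$.
It saves channels, and we make no claim that it saves bits.
\end{remark}

\section{Reduction to a short list of averages}\label{sec:red}
For a function $H$ on $\Omega$, write $\bar H(t)=\frac1N\sum_iH(X^i_t)$.

\begin{lemma}\label{lem:red}
Fix $\eta>0$. For large $N$ there are $K\le C(\log N)^{n/2}$ orthonormal functions $e_j$, functions $H_j$ bounded in every $C^r$ uniformly in $j$ and $N$, and a window $\kappa$ supported in $[T/3,T/2]$ with $\|\kappa\|_2\le CN^{\eta/2}$, such that $\sum_jH_j^2\le C$ and
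\[
\tilde p=\sum_{j=1}^Ke_j\int\kappa(t)\bar H_j(t)\,dt
\]
satisfies $\E\|\tilde p-p(T)\|^2\le C/N$.
\end{lemma}

\begin{proof}
Let $t_0=T/3$, and let $U$ be the propagator of $\mathcal A$ from $t_0$ to $T$.
Let $\sigma_1\ge\sigma_2\ge\dots$ be its singular values and $e_j$ its left singular functions.

We bound $\sigma_k$ by the volume method \cite{Tem}.
The logarithmic derivative of the volume spanned by $k$ solutions is $\sum_{j\le k}\langle\mathcal Aw_j,w_j\rangle$, where $w_j$ is an orthonormal basis of their span.
This is at most $-\sum_j\|\nabla w_j\|^2+Ck\le-ck^{1+2/n}+Ck$.
Hence $\sigma_k\le(\sigma_1\cdots\sigma_k)^{1/k}\le Ce^{-ck^{2/n}}$, and we can choose $K$ as stated with $\sigma_{K+1}\le1/N$.

Put $H_j=U^*e_j=P_{t_0,T}e_j$.
The bounds on $\rho$ give the $C^r$ bounds, and Bessel's inequality gives $\sum_jH_j^2\le C$.

Take an integer $r\ge1/\eta$ and a polynomial $\kappa_0$, restricted to $[0,1]$, with integral one and vanishing moments of orders $1,\dots,r-1$.
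Put $\kappa(t)=N^\eta\kappa_0(N^\eta(t-t_0))$.
Taylor's formula gives $\|\int\kappa(t)p(t)dt-p(t_0)\|\le C/N$.
Now $\E\tilde p$ is the projection of $U\int\kappa(t)p(t)dt$ on $e_1,\dots,e_K$, and $\|p(t_0)\|\le C$.
So the bias is at most $C/N$.
Finally, $\tilde p$ is an average of $N$ independent terms of norm at most $C$.
\end{proof}

\begin{remark}\label{rem:many}
With $m=K$ and $g=c(H_1,\dots,H_K)$, integrating $\kappa$ against $dY$ gives an affine filter with error $O(N^{-1/2}+N^{-\alpha+\eta})$.
So polylogarithmically many channels reach $N^{-1/2+o(1)}$ at $\alpha=1/2$.
\end{remark}

\section{Density estimation with a fixed number of channels}\label{sec:main}

\subsection{A one-channel filter}
An agent moving through the pattern $\cos(\ell x_1)$ emits a random signal with correlation time $\ell^{-2}$.
If the pattern has the envelope $G(x)$, the power of this signal is proportional to $G^2$ at the agent's position.
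The signals of different agents are independent, so their powers add.
We superpose $K$ patterns and separate them by their correlation times.

Let $\alpha>1/2$, and let $H_1,\dots,H_K$ be uniformly bounded in every $C^r$.
Fix a constant $M\ge1+\sup_j\|H_j\|_\infty$, and define
\begin{gather*}
\omega=N^{\alpha-1/2},\qquad\omega_j=\lceil\omega e^{j/\sqrt K}\rceil,\qquad\mu_j=\omega_j^2,\\
G_j=\sqrt{M+H_j},\qquad\phi_j=G_j\cos(\omega_jx_1).
\end{gather*}
The scalar feature is $g=J^{-1}\sum_j\phi_j$ with $J=K\sqrt{2M}$.
Let $b_j$ be as in \eqref{eq:muntz}, and put $s_*=\omega^{-2}\log\omega$.
For a window $\kappa$ supported in $[T/3,T/2]$, define
\begin{align*}
k_j(t,u)&=2J^2\kappa(t)\,b_j(u-t)\,\mathbf 1_{0<u-t<s_*},\\
Q_j&=N\int_0^T\!\!\int_0^uk_j(t,u)\,dY_t\,dY_u-M\int\kappa ,
\end{align*}
where the double integral is an It\^o integral.

\begin{theorem}\label{thm:mux}
If $K=o((\log N)^2)$, then uniformly in $j$, $\kappa$ and $p_0$,
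\[
\Big(\E\Big|Q_j-\int\kappa(t)\bar H_j(t)\,dt\Big|^2\Big)^{1/2}\lessapprox\frac{\|\kappa\|_2}{\omega}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the kernels.}
For large $N$ we have $\log(\mu_{j+1}/\mu_j)\ge1/\sqrt K$ and $\omega_{j+1}-\omega_j\ge\omega/(2\sqrt K)$.
The product in \eqref{eq:muntz} is therefore at most
\[
\prod_{i\ge1}\coth^2\frac{i}{2\sqrt K}\le\exp\Big(2\sqrt K\int_0^\infty\log\coth\frac u2\,du\Big).
\]
The integral is finite and $e^{C\sqrt K}=N^{o(1)}$, so $\|b_j\|_2\lessapprox\omega$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:b}
\int_0^{s_*}|b_j|\lessapprox1,\qquad\Big|\int_0^{s_*}b_je^{-\mu_ls}ds-\mathbf 1_{j=l}\Big|\lessapprox\frac1\omega .
\end{equation}
Also $\|k_j\|_2\lessapprox\omega\|\kappa\|_2$.

Let $\mathcal K$ be the integral operator with kernel $k_j$.
Put $q_{ii'}=\langle g(X^i_\cdot),\mathcal Kg(X^{i'}_\cdot)\rangle$.
Substituting \eqref{eq:obs} gives
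\begin{align}
Q_j+M\!\int\!\kappa={}&\frac1N\sum_iq_{ii}+\frac1N\sum_{i\ne i'}q_{ii'}\nonumber\\
&+N\delta\int(\mathcal K+\mathcal K^*)\bar g\,dW\nonumber\\
&+N\delta^2\iint k_j\,dW\,dW.\label{eq:four}
\end{align}

\emph{Step 2: the last three terms.}
By \eqref{eq:decay}, $|\E g(X_t)|$ is smaller than any fixed power of $1/N$ for $t\ge T/3$.
We may thus center $g(X^i_t)$ in these terms at a cost $O(\|\kappa\|_2/\omega)$.

Let $\Gamma$ be the covariance operator of $g(X_\cdot)$.
By \eqref{eq:osc}, $\|\Gamma\|\le C\omega^{-2}$.
After centering, the $q_{ii'}$ belonging to different unordered pairs are orthogonal, and each has second moment at most $\|\Gamma\|^2\|k_j\|_2^2$.
The second moments of the three terms are therefore at most $\|k_j\|_2^2$ times
\[
2\|\Gamma\|^2,\qquad4N\delta^2\|\Gamma\|,\qquad N^2\delta^4,
\]
respectively.
Since $N\delta^2=\omega^{-2}$, each term has root mean square $\lessapprox\|\kappa\|_2/\omega$.

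\emph{Step 3: the diagonal terms.}
Fix an agent $X$ with filtration $\mathcal F_t$.
Its diagonal term is $\int\kappa(t)\Theta_t\,dt$, where
\[
\Theta_t=2J^2g(X_t)\int_0^{s_*}b_j(s)g(X_{t+s})\,ds,\qquad|\Theta_t|\lessapprox1 .
\]
The variables $\Theta_t-\E[\Theta_t\mid\mathcal F_t]$ are orthogonal at times more than $s_*$ apart.
Their integral against $\kappa$ has root mean square $\lessapprox\sqrt{s_*}\|\kappa\|_2\lessapprox\|\kappa\|_2/\omega$.

Next, $(\Delta+v\cdot\nabla)\phi_l=-\mu_l\phi_l+O(\omega_l)$.
Dynkin's formula and variation of constants give
\[
\|P_{t,t+s}\phi_l-e^{-\mu_ls}\phi_l\|_\infty\le C\omega_l/\mu_l\le C/\omega .
\]
Together with \eqref{eq:b}, this shows that $\E[\Theta_t\mid\mathcal F_t]$ equals $2\sum_l\phi_l\phi_j$ at $X_t$, up to an error $\lessapprox1/\omega$.
Moreover,
\begin{align*}
2\sum_l\phi_l\phi_j=G_j^2&+\sum_lG_lG_j\cos((\omega_l+\omega_j)x_1)\\
&+\sum_{l\ne j}G_lG_j\cos((\omega_l-\omega_j)x_1).
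\end{align*}
Every frequency here has modulus at least $\omega/(2\sqrt K)$.
By \eqref{eq:osc}, the two sums contribute $\lessapprox\|\kappa\|_2/\omega$.
What remains is $\int\kappa(t)(M+H_j(X_t))\,dt$.
Averaging over the agents in \eqref{eq:four} completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\le3$, let $v$ be any smooth drift, and let $m=1$.
For every $\eta>0$,
\[
R_N\le C_\eta\big(N^{-1/2}+N^{1/2-\alpha+\eta}\big).
\]
\end{theorem}

\begin{proof}
For $\alpha\le1/2$ take $\hat p=0$.
Otherwise take $e_j,H_j,\kappa$ from Lemma \ref{lem:red}.
Since $n\le3$, we have $K=o((\log N)^2)$, so Theorem \ref{thm:mux} applies.
The filter $\hat p=\sum_jQ_je_j$ differs from $\tilde p$ by $\lessapprox N^{\eta/2}/\omega$ in root mean square.
\end{proof}

\subsection{Lower bounds}
An arbitrary feature could encode the density in higher cumulants, or in fluctuations that are far from Gaussian.
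The next lemma bounds all such information at once, with no dependence on the dimension of the signal.
Its proof uses a leave-one-out expansion in the style of Stein's method \cite{CGS}.

\begin{lemma}\label{lem:info}
Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$.
Let $Z=Z(\xi)\in\mathcal H$ satisfy $\E Z=0$ and $\|Z\|\le\beta\le1$, and put $S_l=\sum_{i\le l}Z(\xi_i)$.
Let $F$ satisfy \eqref{eq:smooth}.
If $\varphi=\varphi(\xi)$ is square integrable with $\E\varphi=0$ and $\E[\varphi Z]=0$, then for every $k\ge1$,
\[
\Big|\E\Big[F(S_N)\sum_i\varphi(\xi_i)\Big]\Big|\le C_k\|\varphi\|_2\big(\sqrt N\beta+N\beta^{k+1}\big).
\]
The constant $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Put $\mathcal M_j=\E D^jF(S_{N-1})$ and
\[
\theta_j=\sup_q\big|\langle\E[q\otimes Z],\mathcal M_{j+1}\rangle\big|,
\]
where $q=q(\xi)$ takes values in $\mathcal H^{\otimes j}$ and $\E\|q\|^2\le1$.
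Since $\E Z=0$, it suffices to consider centered $q$.
For such $q$, Taylor expansion about $S_{N-1}$ gives
\begin{multline}\label{eq:taylor}
\E\langle q(\xi_N),D^jF(S_N)\rangle\\
=\sum_{l=1}^k\frac{\langle\E[q\otimes Z^{\otimes l}],\mathcal M_{j+l}\rangle}{l!}+O_{j,k}(\beta^{k+1}).
\end{multline}
By symmetry, $q(\xi_N)$ on the left may be replaced by $\frac1N\sum_iq(\xi_i)$.
So the left side has modulus at most $\sqrt{j!/N}$.
The $l$-th term on the right has modulus at most $\beta^{l-1}\theta_{j+l-1}$, as one sees by testing with $q\otimes Z^{\otimes(l-1)}$.
Solving for the term $l=1$ gives
\[
\theta_j\le C_{j,k}(N^{-1/2}+\beta^{k+1})+\sum_{l=2}^k\beta^{l-1}\theta_{j+l-1}.
\]
We start from the trivial bound $\theta_j\le\sqrt{(j+1)!}\,\beta$.
Induction on $k$, for all $j$ simultaneously, gives $\theta_j\le C'_{j,k}(N^{-1/2}+\beta^k)$.

Now use \eqref{eq:taylor} with $j=0$ and $q=\varphi/\|\varphi\|_2$.
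The term $l=1$ vanishes by hypothesis.
Hence $|\E[\varphi(\xi_N)F(S_N)]|\le C_k\|\varphi\|_2(\beta N^{-1/2}+\beta^{k+1})$.
Multiplying by $N$ proves the claim.
\end{proof}

It remains to control the information in the mean of $Y$.
This is where the dynamics matter.

\begin{assumption}\label{ass}
$n\ge2$, $m$ is fixed, and $v=-\nabla V$ for a smooth time-invariant $V$.
\end{assumption}

Let $\pi\propto e^{-V}$ be the invariant density, and let $\mathbb P_0$ be the stationary law of one trajectory.
From now on, norms and inner products of functions on $\Omega$ are taken in $L^2(\pi)$, which is equivalent to $L^2(\Omega)$.
The operator $L=-\Delta+\nabla V\cdot\nabla$ is self-adjoint.
It is unitarily equivalent to $-\Delta$ plus a bounded potential, so its nonzero eigenvalues satisfy
\begin{equation}\label{eq:weyl}
\#\{k:\lambda_k\le\lambda\}\sim c_n\lambda^{n/2},\qquad c_n>0 .
\end{equation}
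Let $\mathcal E_\Lambda$ be the real span of the eigenfunctions with $0<\lambda_k\le\Lambda$.
For a unit vector $a\in\mathcal E_\Lambda$,
\begin{equation}\label{eq:a}
\|a\|_\infty\le C\Lambda^{n/4},\qquad\|e^{-TL}a\|\ge e^{-\Lambda T}.
\end{equation}
The first bound follows from $a=e^{-L/\Lambda}(e^{L/\Lambda}a)$ and the bound on $\rho$.

The next lemma finds a perturbation of $p_0$ whose effect on the mean of $Y$ is reproduced exactly by a far smaller perturbation of the path law.

\begin{lemma}\label{lem:imit}
Under Assumption \ref{ass}, there is $c_0>0$ with the following property.
For all large $\Lambda$ and every feature $g$, there are a unit vector $a\in\mathcal E_\Lambda$ and a centered $f\in L^2(\mathbb P_0)$ such that
\begin{gather}
\E_0[f\,g(X_t)]=\E_0[a(X_0)g(X_t)],\quad0\le t\le T,\label{eq:match}\\
\|f\|_2\le e^{-c_0\Lambda^{n/2}}\|e^{-TL}a\|.\label{eq:small}
\end{gather}
\end{lemma}

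\begin{proof}
Project the components of $g$ on $\mathcal E_\Lambda$, and let $\Pi$ be the orthogonal projection onto the span of the results.
Its rank is at most $m$.
Apply Lemma \ref{lem:weak} of the Appendix to $\mathcal C=\frac12(\Pi,\Pi L/\Lambda)$, viewed as a map into $\R^{2m}$.
We obtain a unit vector $a$ such that $u(t)=\Pi e^{-tL}a$ satisfies
\[
\|u(t)\|+\|\dot u(t)\|\le C\Lambda e^{-c\Lambda^{n/2}}\|e^{-TL}a\|
\]
on $[0,T]$.
Put $\psi=\frac12L^{-1}(\dot u+Lu)\in\mathcal E_\Lambda$ and
\[
f=u(0,X_0)+\sqrt2\int_0^T\nabla\psi(s,X_s)\cdot dB_s .
\]
This variable is centered, and $\|f\|_2^2=\|u(0)\|^2+2\int_0^T\langle L\psi,\psi\rangle ds$.
This gives \eqref{eq:small} for any $c_0<c$ and large $\Lambda$.

For smooth $\phi$, It\^o's formula gives
\[
\phi(X_t)=e^{-tL}\phi(X_0)+\sqrt2\int_0^t\nabla e^{-(t-s)L}\phi(X_s)\cdot dB_s .
\]
By the It\^o isometry and variation of constants,
\begin{align*}
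\E_0[f\phi(X_t)]&=\Big\langle e^{-tL}u(0)+\int_0^te^{-(t-s)L}2L\psi\,ds,\ \phi\Big\rangle\\
&=\langle u(t),\phi\rangle .
\end{align*}
By density this holds for all $\phi\in L^2(\pi)$.
If $\phi$ is a component of $g$, the definition of $\Pi$ gives $\langle u(t),\phi\rangle=\langle e^{-tL}a,\phi\rangle$, which is \eqref{eq:match}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold, and put $\bar\alpha=\max\{\alpha-\frac12,0\}$.
For every $\alpha$ we have $R_N\ge cN^{-1/2}$.
If $\alpha<1$, then for large $N$:
\begin{itemize}
\item[(i)] $R_N\ge N^{-\bar\alpha}\exp(-C(\log N)^{2/n})$ if $n\ge3$.
\item[(ii)] $R_N\ge N^{-1/2+\vartheta(1/2-\bar\alpha)}$ if $n=2$, where $\vartheta>0$ depends only on $m$, $T$ and $V$.
\item[(iii)] $R_N\ge cN^{-\bar\alpha}$ if $v=0$.
\end{itemize}
If only affine filters are allowed, then (i)--(iii) hold with $\bar\alpha$ replaced by $0$ at every noise level, including $\delta=0$.
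\end{theorem}

\begin{proof}
Fix $g$.
Let $a$ be a bounded centered unit vector, and let $f$ be centered with $\|f\|_2\le1$ and \eqref{eq:match}.
For $0\le\epsilon\le1/(2\|a\|_\infty)$, the initial density $\pi(1+\epsilon a)$ has the path law $\mathbb P_\epsilon=(1+\epsilon a(X_0))\mathbb P_0$.
Its density at time $T$ is $\pi(1+\epsilon e^{-TL}a)$.

Put $Z=g(X_\cdot)/(N\delta)\in\mathcal H$.
For a test $|\Phi|\le1$, we have $\E_\epsilon\Phi(Y/\delta)=\E_\epsilon F(\sum_iZ_i)$ with $F$ as in \eqref{eq:smooth}.
The derivative of this quantity in $\epsilon$ is
\[
\E_\epsilon\Big[F\Big(\sum_iZ_i\Big)\sum_i\big(f_\epsilon(X^i)+\varphi_\epsilon(X^i)\big)\Big],
\]
where
\[
f_\epsilon=\frac{f}{1+\epsilon a(X_0)},\qquad\varphi_\epsilon=\frac{a(X_0)-f}{1+\epsilon a(X_0)} .
\]
Both functions are centered under $\mathbb P_\epsilon$.
By Cauchy--Schwarz, $f_\epsilon$ contributes at most $\sqrt{2N}\|f\|_2$.

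By \eqref{eq:match}, $\E_\epsilon[\varphi_\epsilon Z]=0$, and $\E_\epsilon\varphi_\epsilon^2\le8$.
Let $\alpha<1$.
Apply Lemma \ref{lem:info} to $Z-\E_\epsilon Z$ and a translate of $F$, with $\beta=2\sqrt T N^{\alpha-1}$ and $(k+1)(1-\alpha)\ge1$.
It shows that $\varphi_\epsilon$ contributes at most $CN^{\bar\alpha}$.

Integrating in $\epsilon$, the laws of $Y$ at $0$ and $\epsilon$ differ in total variation by at most $C\epsilon(\sqrt N\|f\|_2+N^{\bar\alpha})$.
Take the largest admissible $\epsilon$ for which this is at most $1/2$.
Le Cam's two-point method \cite{Tsy} shows that every filter has worst-case error
\begin{equation}\label{eq:master}
R\ge c\|e^{-TL}a\|\min\Big\{\frac1{\|a\|_\infty},\ N^{-\bar\alpha},\ \frac1{\sqrt N\|f\|_2}\Big\}.
\end{equation}

If $a$ is a first eigenfunction and $f=a(X_0)$, then $\varphi_\epsilon=0$ and Lemma \ref{lem:info} is not needed.
This gives $R\ge cN^{-1/2}$ for every $\alpha$.

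With $a$ and $f$ from Lemma \ref{lem:imit}, \eqref{eq:a} and \eqref{eq:master} give
\[
R\ge c\min\big\{\Lambda^{-n/4}e^{-\Lambda T}N^{-\bar\alpha},\ e^{c_0\Lambda^{n/2}}N^{-1/2}\big\}.
\]
For (i), take $\Lambda=(c_0^{-1}\log N)^{2/n}$.
For (ii), take $\Lambda=(\frac12-\bar\alpha)(\log N)/(T+c_0)$ and any $\vartheta<c_0/(T+c_0)$.
For (iii), the eigenvalue $5^m$ of $-\Delta$ has multiplicity at least $4(m+1)$.
Its eigenspace contains a unit vector $a$ orthogonal to all components of $g$, and we take $f=0$.

Finally, consider an affine filter with worst-case error $R$, and put $\zeta=\int\mathcal G(t)g(X_t)dt$.
The variance of $\hat p$ under $\mathbb P_0$ is at least $N^{-1}\E_0\|\zeta-\E_0\zeta\|^2$.
By \eqref{eq:match},
\[
\|\E_\epsilon\hat p-\E_0\hat p\|=\epsilon\,\|\E_0[f(\zeta-\E_0\zeta)]\|\le C\epsilon\sqrt N\|f\|_2R .
\]
Both biases are at most $CR$, so $\epsilon\|e^{-TL}a\|\le CR(1+\epsilon\sqrt N\|f\|_2)$.
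Taking $\epsilon=1/(2\|a\|_\infty)$ gives \eqref{eq:master} with $\bar\alpha=0$.
The same choices of $a$ and $f$ finish the proof.
\end{proof}

Combining Theorems \ref{thm:upper} and \ref{thm:lower} gives the threshold.

\begin{corollary}
Let Assumption \ref{ass} hold with $n\in\{2,3\}$.
Then $R_N=N^{-1/2+o(1)}$ if and only if $\alpha\ge1$, and $R_N\asymp N^{-1/2}$ if $\alpha>1$.
If $n=3$, or if $v=0$, then
\[
\lim_{N\to\infty}\frac{-\log R_N}{\log N}=
\begin{cases}
0,&\alpha\le1/2,\\
\alpha-1/2,&1/2\le\alpha\le1,\\
1/2,&\alpha\ge1.
\end{cases}
\]
In particular, one channel is then as good as any fixed number.
\end{corollary}

\begin{remark}
Private oscillators do not lower the threshold.
Suppose agent $i$ sends $g(X_t^i,\chi^i_t)$, where the $\chi^i$ are independent copies of a stationary process, independent of everything else.
The proof of Theorem \ref{thm:lower} is unchanged if Lemma \ref{lem:imit} is applied to $\E\,g(\cdot,\chi_0)$.
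A shared clock does lower it.
The agents could then send $cP_{t,T}e_j(X_t^i)$ in the $j$-th of $K$ slots of $[0,T/2]$, and reach $N^{-1/2+o(1)}$ at $\alpha=1/2$.
So the restriction to time-invariant features is essential.
\end{remark}

\section{Conclusion}\label{sec:con}
On a torus of dimension at most three, the function-valued consensus of \cite{ZL} can be replaced by one scalar average without losing the centralized rate, provided its white-noise error has amplitude $N^{-\alpha}$ with $\alpha>1$.
For time-invariant gradient drifts in two and three dimensions, the threshold $\alpha=1$ cannot be lowered with any fixed number of channels, and the filter has to be nonlinear.
We have not determined the planar exponent for general gradient drifts when $\alpha<1$.
Also open are one-channel upper bounds for $n\ge4$, lower bounds for general time-varying drifts, and the extension to reflecting boundaries.

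\section*{Appendix: weakly observable modes}
The following estimate is a quantitative form of the classical M\"untz obstruction \cite{FR,PTZ}.
We use it only as a tool and include a proof.

\begin{lemma}\label{lem:weak}
Let Assumption \ref{ass} hold and fix $r\ge1$.
There is $c>0$ such that, for all large $\Lambda$ and every linear $\mathcal C:\mathcal E_\Lambda\to\R^r$ with $\|\mathcal C\|\le1$, some unit vector $a\in\mathcal E_\Lambda$ satisfies
\[
\max_{0\le t\le T}|\mathcal Ce^{-tL}a|\le e^{-c\Lambda^{n/2}}\|e^{-TL}a\|.
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the least constant with $\|u\|\le\gamma\max_{0\le t\le T}|\mathcal Ce^{tL}u|$ on $\mathcal E_\Lambda$.
Substituting $u=e^{-TL}a$, it suffices to show $\gamma\ge e^{c\Lambda^{n/2}}$.
We may assume $\gamma<\infty$.

Put $d=\dim\mathcal E_\Lambda$, and apply the Hahn--Banach and Riesz theorems to each orthonormal coordinate.
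This gives a $d\times r$ matrix $\Xi$ of measures on $[0,T]$ with $u=\int\Xi(dt)\,\mathcal Ce^{tL}u$, whose rows have total variation at most $\gamma$.
Let $\hat\Xi(z)=\int e^{zt}\Xi(dt)$.
For $x\ge1$ put $z_0=(1+\mathrm i)x$ and
\[
\Psi(z)=I_r-(z-z_0)\,\mathcal C(L-z_0)^{-1}\hat\Xi(z).
\]
If $Lu=\lambda u$, then $\hat\Xi(\lambda)\mathcal Cu=u$.
So $\mathcal C$ is injective on this eigenspace, and $\Psi(\lambda)\mathcal Cu=0$.
Hence the entire function $\det\Psi$ vanishes at each $\lambda_k\le\Lambda$, with at least the multiplicity of that eigenvalue.

We have $\Psi(z_0)=I_r$ and $\|(L-z_0)^{-1}\|\le1$.
For $\operatorname{Re}z\ge0$ it follows that
\[
\|\Psi(z)\|\le(1+\sqrt d\,\gamma)\,|(z+\bar z_0)e^{Tz}| .
\]
Divide $\det\Psi$ by the $r$-th power of $(1+\sqrt d\,\gamma)(z+\bar z_0)e^{Tz}$.
The quotient is bounded by one in the right half-plane, and hence by the Blaschke product of its zeros $\lambda_k$.
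Evaluating at $z_0$ gives
\[
r\log\big(2xe^{Tx}(1+\sqrt d\,\gamma)\big)\ge\sum_{\lambda_k\le\Lambda}\log\Big|\frac{z_0+\lambda_k}{z_0-\lambda_k}\Big| .
\]
All terms on the right are nonnegative.
Those with $\lambda_k\ge x$ are at least $\frac12\log(1+4x/\lambda_k)\ge x/(2\lambda_k)$.

If $n\ge3$, take $x=\Lambda/2$. By \eqref{eq:weyl}, the right side is at least $c\Lambda^{n/2}$.
If $n=2$, take $x=b\Lambda$ with a constant $b\in(0,1)$ such that $c_2\log(1/b)>4rT$.
By \eqref{eq:weyl}, the right side then exceeds $2rTx$ for large $\Lambda$.
In both cases $\log d=O(\log\Lambda)$, so $\log\gamma\ge c\Lambda^{n/2}$.
\end{proof}

\end{document}
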